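\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Assumption}[Theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Detecting the shape of a short tail:\\ mean excess plots in every direction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a random vector in $\R^d$ one can draw the mean excess plot of every linear combination of the coordinates. If these plots are asymptotically linear with positive or zero slope, the slope says very little about the joint tail. We prove that a negative slope determines it. If the plots are asymptotically linear with negative slopes, uniformly in the direction, then the convex support is smooth and strictly convex, and the vector conditioned on any remote half-space converges, after an affine normalization, to an explicit law on a paraboloid. No density, symmetry or regularity of the support is assumed. The converse also holds, so univariate plots characterize the domains of attraction of the bounded high risk limit laws of Balkema and Embrechts. The shape parameter must satisfy $\xi\ge-2/(d-1)$, and if it is constant, the convex hull of $n$ observations has $n^{(d-1)|\xi|/2+o(1)}$ vertices. When only an open set of directions is examined, edges and corners of the support are the only obstruction. We also give a version without uniformity and a version for sample plots.
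\end{abstract}

\section{Introduction}

An analyst who records the losses on $d$ assets, or the level of a pollutant at $d$ stations, rarely begins with a multivariate model for the extremes. It is easier to form portfolios or spatial averages and to inspect each tail with a univariate tool such as the mean excess (ME) plot. Suppose that every one of these plots looks straight. Has anything been learned about the joint behavior of the variables during an extreme event?

By the Cram\'er--Wold theorem, the laws of the projections determine the law of the vector. The slope of a plot retains far less than a law. It does not record where the tail lies, on what scale it lives or how much mass it carries. The aim of this paper is to show that for short tails the slopes nevertheless determine the joint tail, up to an affine map.

\subsection{The ME plot in every direction}

Let $Z$ be a random vector in $\R^d$, $d\ge2$, and put $m=d-1$. For $\theta$ in the unit sphere $\Sp$, the ME function in direction $\theta$ is
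\[
M_\theta(u)=\E\big[\ip\theta Z-u\mid \ip\theta Z>u\big].
\]
A generalized Pareto distribution with shape parameter $\xi<1$ has a linear ME function with slope $\xi/(1-\xi)$. Ghosh and Resnick \cite{GR10} showed that the normalized sample ME plot converges to a line with this slope in each of the Fr\'echet ($0<\xi<1$), Gumbel ($\xi=0$) and Weibull ($\xi<0$) domains of attraction, and they proved converses in \cite{GR11}. Das and Ghosh \cite{DG13,DG15} put confidence bounds around the plot in order to tell the three domains apart. All of this work is univariate.

The multivariate object that we want to recover is the law of $Z$ given that it lies in a half-space of small probability. Balkema and Embrechts \cite{BE} call this a \emph{high risk scenario}, and they introduced the following limit laws for bounded vectors. Write points of $\R^d$ as $(u,v)\in\R^m\times\R$. For $\alpha>m/2$ let
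\begin{equation}\label{eq:rho}
\rho_\alpha(du,dv)=\frac{(-v-|u|^2/2)^{\alpha-m/2-1}}{(2\pi)^{m/2}\,\Gamma(\alpha-m/2)}\,du\,dv,\qquad v<-|u|^2/2,
\end{equation}
and let $\rho_{m/2}$ be the image of $(2\pi)^{-m/2}du$ under $u\mapsto(u,-|u|^2/2)$. The \emph{parabolic law} $W_\alpha$ is $\rho_\alpha$ conditioned on $\{v>-1\}$. Its last coordinate is generalized Pareto with $\xi=-1/\alpha$. The sufficient conditions in \cite{BE} for convergence to $W_\alpha$ start from a smooth, positively curved support and a regular distribution near its boundary.

Our main result, Theorem \ref{thm:main}, says that \emph{the high risk scenarios converge to parabolic laws if and only if the ME functions are asymptotically linear with negative slopes, uniformly in the direction}. The smoothness of the support and the existence of a multivariate limit are both conclusions.

The closest earlier work is the Cram\'er--Wold problem for heavy tails, which goes back to Kesten and was studied in \cite{BDM,HL,BL}. There the tails of all projections are compared with one common regularly varying function. The limiting constants are the half-space masses of the limit measure, and the difficulty is to invert a Radon transform. Here each projection is normalized separately and no such constants are given. We show instead that the compatibility of the projections leaves only one possibility. In this respect the result resembles Boman's characterization of ellipsoids by the Radon transform \cite{Boman}, which rests on exact identities rather than asymptotic ones.

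The proof has two steps. Linearity of the plots forces every local limit $\varphi$ of the support function to be analytic, with $\varphi(y)/y$ a Pick function. A maximum principle then excludes all such limits except the quadratic one. Several of the tools are borrowed. Exponential tilting is used for tail limits in \cite{BKR}, and Laplace transforms of the form \eqref{eq:L} occur for reproductive exponential families \cite{BB}. Pick functions arise in the same way in the theory of operator convexity \cite{Don}. Rescaling at a worst point is a standard device for elliptic equations \cite{GS}. Normalizing a convex function by a John ellipsoid comes from Caffarelli \cite{Caf}, whose localization theorem has the same flavor as Theorem \ref{thm:local}.

Section \ref{sec:limit} contains the limit results. It treats the Fr\'echet and Gumbel cases briefly and then the Weibull case. Section \ref{sec:sample} passes to samples, and Section \ref{sec:ex} gives examples.

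\subsection{Miscellany}\label{sec:misc}

A law is \emph{nondegenerate} if it is not carried by a hyperplane. When $Z$ is bounded we rescale so that $|Z|\le1$. We then write $K$ for the closed convex hull of its support and $h(\theta)=\max_{z\in K}\ip\theta z$ for the support function. Thus $h(\theta)$ is the right end point of $\ip\theta Z$, and $h$ is convex, positively homogeneous and $1$-Lipschitz on $\R^d$. We let $z_\theta$ be any point of $K$ with $\ip\theta{z_\theta}=h(\theta)$, and put
\begin{gather*}
F_\theta(t)=\P\big[\ip\theta Z>h(\theta)-t\big],\qquad R(\theta)=\E e^{\ip\theta Z-h(\theta)},\\
\Delta(\theta,\eta)=h(\theta+\eta)-2h(\theta)+h(\theta-\eta),\qquad G(\theta,\eta)=h(\theta+\eta)-\ip{\theta+\eta}{z_\theta}.
\end{gather*}
Note that $G\ge0$ and $\Delta(\theta,\eta)=G(\theta,\eta)+G(\theta,-\eta)\le2|\eta|$. For $t>0$ the function $\theta\mapsto F_\theta(t)$ is positive and lower semicontinuous, so
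\begin{equation}\label{eq:inf}
\inf_{\theta\in\Sp}F_\theta(t)>0 .
\end{equation}
A direction $\theta\in\Sp$ is \emph{singular} if $\Delta(\theta,\eta)=0$ for some nonzero $\eta\perp\theta$. This means that $\theta$ lies inside an arc of outer normals at an edge or corner of $K$.

For $\alpha\ge m/2$, let $\dist_\alpha(\theta,t)$ be the infimum, over affine maps $P:\R^d\to\R^m$, of the Prokhorov distance between $W_\alpha$ and the law of
\begin{equation}\label{eq:scenario}
\Big(P(Z),\ \frac{\ip\theta Z-h(\theta)}t\Big)\quad\text{given}\quad \ip\theta Z>h(\theta)-t .
\end{equation}
Since $W_\alpha$ is nondegenerate, the map in \eqref{eq:scenario} is invertible once the distance is small. Integration gives
\begin{equation}\label{eq:rhoL}
\int e^{xv+\ip wu}\rho_\alpha(du,dv)=x^{-\alpha}e^{|w|^2/(2x)},\qquad x>0,\ w\in\R^m .
\end{equation}
In particular $W_\alpha$ is weakly continuous in $\alpha\ge m/2$.

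We use the following classical facts.
\begin{enumerate}
\item \emph{Nevanlinna's representation} \cite[Chapter II]{Don}. A holomorphic function $p$ on the upper half-plane with $\im p\ge0$ (a Pick function) has the form
\[
p(\zeta)=b_0+b_1\zeta+\int\Big(\frac1{s-\zeta}-\frac s{1+s^2}\Big)\nu(ds),
\]
where $b_0\in\R$, $b_1\ge0$, $\nu\ge0$ and $\int(1+s^2)^{-1}\nu(ds)<\infty$. If $p$ continues analytically across an open interval and is real there, then $\nu$ vanishes on that interval.
\item \emph{John's theorem.} A symmetric convex body in $\R^m$ lies between $\mathcal E$ and $\sqrt m\,\mathcal E$ for some centered ellipsoid $\mathcal E$.
\item \emph{Convergence of types} \cite{Bil}. Suppose $X_n\Rightarrow X$ and $g_n(X_n)\Rightarrow X'$, with $g_n$ affine and $X,X'$ nondegenerate. Then $(g_n)$ is relatively compact in the affine group, and each limit point maps the law of $X$ to that of $X'$.
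\end{enumerate}

\section{Limit results for directional ME plots}\label{sec:limit}

We begin with the two cases in which the slope does not determine the joint tail. Let $Y$ be an arbitrary bounded nondegenerate vector in $\R^m$, and let $S=\pm(Y,1)$ with an independent fair sign. Put $Z=TS$, where $T>0$ is independent of $S$. Note that $S_\theta=\ip\theta S$ is positive with positive probability for every $\theta\in\Sp$.

\subsection{ME plots in the Fr\'echet case}

\begin{Proposition}
Let $0<\xi<1$ and $\P[T>r]=r^{-1/\xi}$ for $r\ge1$. Then $M_\theta(u)=\xi u/(1-\xi)$ for all $\theta\in\Sp$ and all $u\ge\operatorname{ess\,sup}|S|$. For such $u$, the law of $Z/u$ given $Z_d>u$ is that of $T(Y,1)$.
\end{Proposition}

\begin{proof}
We have $\P[\ip\theta Z>u]=u^{-1/\xi}\,\E(S_\theta)_+^{1/\xi}$, which gives $M_\theta$. The event $Z_d>u$ says that the sign is positive and $T>u$.
\end{proof}

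\subsection{ME plots in the Gumbel case}

\begin{Proposition}
Let $T$ be standard exponential. As $u\to\infty$, $M_\theta(u)\to\operatorname{ess\,sup}S_\theta>0$ uniformly in $\theta\in\Sp$, and the law of $(Z_1/u,\dots,Z_m/u,Z_d-u)$ given $Z_d>u$ converges to that of $(Y,T)$.
\end{Proposition}

\begin{proof}
For $u>0$,
\[
M_\theta(u)=\E[S_\theta e^{-u/S_\theta};S_\theta>0]\big/\E[e^{-u/S_\theta};S_\theta>0].
\]
This is continuous in $\theta$, and it increases with $u$ to $\operatorname{ess\,sup}S_\theta$, which is also continuous. Dini's theorem gives uniformity. The second claim follows from the lack of memory of $T$.
\end{proof}

So for every $\xi\in[0,1)$, uniformly linear plots are compatible with a limit that contains an arbitrary bounded nondegenerate law.

\subsection{ME plots in the Weibull case}

If every projection is in a Weibull domain then $Z$ is bounded, and we assume boundedness for the rest of this section. We write $\alpha=-1/\xi$, so that the slope of the plot is $-1/(1+\alpha)$. For a single direction the next proposition is classical; see \cite{dHF}. We check that it holds uniformly.

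\begin{Proposition}\label{prop:uni}
Let $E\subset\Sp$, and let $\alpha:E\to(0,\infty)$ be bounded away from $0$ and $\infty$. The following are equivalent, where limits are taken as $t\downarrow0$, uniformly in $\theta\in E$ and $s\in[0,1]$.
\begin{enumerate}
\item[(i)] $M_\theta(h(\theta)-t)/t\to1/(1+\alpha(\theta))$.
\item[(ii)] $F_\theta(st)/F_\theta(t)\to s^{\alpha(\theta)}$.
\item[(iii)] $F_\theta(t-s\beta(\theta,t))/F_\theta(t)\to(1-s)^{\alpha(\theta)}$ for some $\beta(\theta,t)>0$.
\end{enumerate}
They imply that $\alpha$ is continuous on $E$ and that, for each $x>0$,
\begin{equation}\label{eq:R}
R(x\theta/t)/R(\theta/t)\to x^{-\alpha(\theta)}\quad\text{uniformly in }\theta\in E .
\end{equation}
\end{Proposition}

\begin{proof}
Put $I_\theta(t)=\int_0^tF_\theta$, so that $M_\theta(h(\theta)-t)=I_\theta(t)/F_\theta(t)$. Then (ii) gives (i) by integration. Under (i), for each $s>0$,
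\[
\frac{I_\theta(st)}{I_\theta(t)}=\exp\int_t^{st}\frac{F_\theta(r)}{I_\theta(r)}\,dr\to s^{1+\alpha(\theta)}
\]
uniformly in $\theta$. Since $I_\theta(t)$ is continuous in $\theta$, so is $\alpha$. Using (i) again we get the limit in (ii) for each $s>0$, and monotonicity makes it uniform on $[0,1]$.

Condition (ii) is (iii) with $\beta=t$. Conversely assume (iii), and put $t_0=t$ and $t_{j+1}=t_j-\beta(\theta,t_j)/2$. Comparing (iii) at $t_j$ and at $t_{j+1}$ shows that, uniformly in $\theta$ and $j$ as $t\downarrow0$,
\[
\beta(\theta,t_{j+1})/\beta(\theta,t_j)\to1/2,\qquad F_\theta(t_{j+1})/F_\theta(t_j)\to2^{-\alpha(\theta)} .
\]
For small $t$ the second relation gives $0<F_\theta(t_j)\to0$, so $t_j\downarrow0$. Hence $t=\sum_j\beta(\theta,t_j)/2\sim\beta(\theta,t)$ uniformly, and (ii) follows.

Finally, (ii) and \eqref{eq:inf} give $F_\theta(2t)\le CF_\theta(t)$ for all $t>0$ and $\theta\in E$. By dominated convergence,
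\[
\frac{R(x\theta/t)}{F_\theta(t)}=\int_0^\infty xe^{-xs}\frac{F_\theta(st)}{F_\theta(t)}\,ds\to\Gamma(1+\alpha(\theta))\,x^{-\alpha(\theta)}
\]
uniformly in $\theta$. This proves \eqref{eq:R}.
\end{proof}

\begin{Assumption}[linear plots on $E$]\label{as:lin}
For a function $\alpha:E\to(0,\infty)$ bounded away from $0$ and $\infty$,
\[
\lim_{t\downarrow0}\ \sup_{\theta\in E}\Big|\frac{M_\theta(h(\theta)-t)}t-\frac1{1+\alpha(\theta)}\Big|=0 .
\]
\end{Assumption}

We can now state the main result.

\begin{Theorem}\label{thm:main}
Let $Z$ be a bounded random vector in $\R^d$, and let $\alpha:\Sp\to(0,\infty)$ be bounded away from $0$ and $\infty$. The following are equivalent.
\begin{enumerate}
\item[(a)] Assumption \ref{as:lin} holds on $\Sp$.
\item[(b)] $\alpha\ge(d-1)/2$ everywhere, and $\sup_{\theta\in\Sp}\dist_{\alpha(\theta)}(\theta,t)\to0$ as $t\downarrow0$.
\end{enumerate}
In that case $K$ is strictly convex, it has a unique outer normal at each boundary point, and
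\begin{equation}\label{eq:two}
G(\theta,\eta)=|\eta|^{2+o(1)}\quad\text{as }\eta\to0,\text{ uniformly in }\theta\in\Sp\text{ and }\eta\perp\theta .
\end{equation}
\end{Theorem}

\begin{Remark}
Under (a), $t\to0$ is equivalent to $F_\theta(t)\to0$, uniformly in $\theta$. By Proposition \ref{prop:uni}(iii), nothing is lost by prescribing the scale $t$ in \eqref{eq:scenario}. For constant $\alpha$, statement (b) therefore says that $Z$ is in the domain of attraction of $W_\alpha$ in the sense of \cite{BE}. The bound on $\alpha$ says that $\xi\ge-2/(d-1)$, or that no slope is steeper than $-2/(d+1)$.
\end{Remark}

The proof needs five lemmas. Call a sequence $\vartheta_n\in\R^d$ \emph{regular with index $\alpha>0$} if $R(x\vartheta_n)/R(\vartheta_n)\to x^{-\alpha}$ for all $x>0$. By \eqref{eq:R}, if $|\vartheta_n|\to\infty$ and the directions $\vartheta_n/|\vartheta_n|$ lie in a set on which Assumption \ref{as:lin} holds, then $\vartheta_n$ has a regular subsequence.

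\begin{Definition}
Let $O\subset\R^j$ be an open convex set containing $0$. Let $\vartheta_n\in\R^d$ and $c_n\in\R^j$, and let $A_n:\R^j\to\R^d$ be linear. Put
\[
\varphi_n(y)=h(\vartheta_n+A_ny)-h(\vartheta_n)-\ip{c_n}y,\qquad U_n=A_n^{\top}Z-c_n,\qquad V_n=\ip{\vartheta_n}Z-h(\vartheta_n).
\]
These data form a \emph{blow-up} on $O$, with limit $\varphi$ and index $\alpha$, if
\begin{enumerate}
\item[(B1)] $\varphi_n$ converges on $O$ to a finite function $\varphi$;
\item[(B2)] $\vartheta_n$ is regular with index $\alpha$;
\item[(B3)] for each $y\in O$ there are $y_n\to y$ such that every subsequence of $\vartheta_n+A_ny_n$ has a regular subsequence.
\end{enumerate}
\end{Definition}

By convexity the convergence in (B1) is locally uniform. Define the entire functions
\[
L_n(x,w)=\E\exp(xV_n+w^\top U_n)\big/R(\vartheta_n),\qquad (x,w)\in\mathbb C\times\mathbb C^j .
\]

\begin{Lemma}\label{lem:L}
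For any blow-up, a subsequence of $L_n$ converges locally uniformly on the tube $\{\re x>0,\ \re w/\re x\in O\}$. The limit $L$ is holomorphic, $|L(x,w)|\le L(\re x,\re w)$, and
\begin{equation}\label{eq:L}
L(x,xy)=x^{-\alpha}a(y)e^{x\varphi(y)},\qquad x>0,\ y\in O,
\end{equation}
where $a>0$ and $a(0)=1$. If $O=\R^j$ then $a\equiv1$.
\end{Lemma}

\begin{proof}
By the definition of $h$,
\begin{equation}\label{eq:supp}
V_n+\ip y{U_n}\le\varphi_n(y)\quad\text{for all }y .
\end{equation}
Let $y,y'\in O$, and write $y=(1-\tau)y'+\tau y''$ with $y''\in O$ and $0<\tau<1$. This is always possible for $\tau$ near $1$. Applying \eqref{eq:supp} at $y''$ gives, for $x>0$,
\begin{equation}\label{eq:engulf}
L_n(x,xy)\le e^{\tau x\varphi_n(y'')}\,L_n\big((1-\tau)x,(1-\tau)xy'\big).
\end{equation}
By (B2), $L_n(x,0)\to x^{-\alpha}$. Taking $y'=0$ in \eqref{eq:engulf}, we see that the $L_n$ are pointwise bounded on the open convex cone $\{(x,xy):x>0,\ y\in O\}$. They are positive and convex, so they are locally uniformly bounded there. Since $|L_n(x,w)|\le L_n(\re x,\re w)$, Montel's theorem gives the limit $L$. It satisfies \eqref{eq:engulf} with $\varphi$ in place of $\varphi_n$, and the choice $y=0$ shows that $L>0$ on the cone.

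Put $a(y)=e^{-\varphi(y)}L(1,y)$. For $y_n$ as in (B3),
\[
\frac{L_n(x,xy_n)}{L_n(1,y_n)}=e^{(x-1)\varphi_n(y_n)}\,\frac{R(x(\vartheta_n+A_ny_n))}{R(\vartheta_n+A_ny_n)} .
\]
Along a regular subsequence this yields \eqref{eq:L} with an exponent $\alpha_y$ that may depend on $y$. Inserting that formula in \eqref{eq:engulf} gives
\[
x^{-\alpha_y}a(y)\le(1+o(1))\,\big((1-\tau)x\big)^{-\alpha_{y'}}a(y')\quad\text{as }x\downarrow0 .
\]
Hence $\alpha_y\le\alpha_{y'}$ for all $y,y'$, so $\alpha_y\equiv\alpha$. It follows that $a(y)\le(1-\tau)^{-\alpha}a(y')$. If $O=\R^j$ we may let $\tau\downarrow0$, and $a$ is constant.
\end{proof}

The next lemma is the source of the rigidity.

\begin{Lemma}\label{lem:pick}
The limit $\varphi$ of a blow-up on a half-line $O=(-\infty,b)$, $b>0$, is real analytic and satisfies $\varphi'''\ge0$.
\end{Lemma}

\begin{proof}
By \eqref{eq:L}, $e^{\varphi(y)}=2^\alpha L(2,2y)/L(1,y)$. So $\varphi$ and $a$ are real analytic on $O$. Choose $\epsilon\in(0,b)$ so that both extend holomorphically to the disc $|\zeta|<\epsilon$, with $a\ne0$ there. For each fixed $x>0$, the identity \eqref{eq:L} extends to this disc.

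For $\lambda>0$ and $\im\zeta>0$ define
\[
Q_\lambda(\zeta)=\lambda^\alpha L(i\lambda/\zeta,\,i\lambda).
\]
Since $\re(i/\zeta)>0$, the argument lies in the tube. Thus $Q_\lambda$ is holomorphic on the upper half-plane, and
\begin{equation}\label{eq:Q}
|Q_\lambda(\zeta)|\le\lambda^\alpha L\big(\lambda\re(i/\zeta),0\big)=\big(\re(i/\zeta)\big)^{-\alpha}.
\end{equation}
This bound does not depend on $\lambda$. On the segment $\zeta=is$, $0<s<\epsilon$, formula \eqref{eq:L} with $x=\lambda/s$ gives
\[
Q_\lambda(\zeta)=s^\alpha a(\zeta)\exp\big(i\lambda\varphi(\zeta)/\zeta\big).
\]
Consider the meromorphic function $B=Q_2/Q_1$. For each integer $k\ge1$ the identities
\[
Q_{k+1}=Q_1B^k,\qquad B=(Q_{1+1/k}/Q_1)^k
\]
hold on the segment, and hence on the half-plane. The first, together with \eqref{eq:Q}, shows that $|B|\le1$ wherever $Q_1\neq0$. So $B$ is holomorphic and bounded by $1$. The second shows that the order of any zero of $B$ is divisible by every $k$, so $B$ has no zeros. Therefore $B=e^{ip}$ for a Pick function $p$, which we may choose equal to $\varphi(\zeta)/\zeta$ on the segment.

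Since $\varphi(0)=0$, the function $\varphi(y)/y$ is real analytic on $O$. By the identity theorem it continues $p$ across all of $O$. The measure $\nu$ in Nevanlinna's representation is thus carried by $[b,\infty)$. Differentiating $\varphi(y)=yp(y)$ three times gives
\[
\varphi'''(y)=\int_{[b,\infty)}\frac{6s}{(s-y)^4}\,\nu(ds)\ge0.\qedhere
\]
\end{proof}

\begin{Lemma}\label{lem:ident}
Suppose a blow-up on $\R^m$ has index $\alpha$ and limit $\varphi(y)=|y|^2/2$. Then $\alpha\ge m/2$, and the law of $(U_n,V_n)$ given $V_n>-1$ converges to $W_\alpha$.
\end{Lemma}

\begin{proof}
Lemma \ref{lem:L} applies to every subsequence, so $L_n(x,w)\to x^{-\alpha}e^{|w|^2/(2x)}$ for $x>0$ and $w\in\R^m$. Let $\mu_n$ be the law of $(U_n,V_n)$ multiplied by $e^v/R(\vartheta_n)$. It is a probability measure with moment generating function $L_n(1+x,w)$. These functions converge near the origin, so $\mu_n$ converges weakly to the law of a vector $(U,V)$ with the limiting moment generating function. In particular $U$ is standard normal and $-V$ is gamma with mean $\alpha$.

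By \eqref{eq:supp}, almost surely $V+\ip yU\le|y|^2/2$ for all $y$. This says that $-V\ge|U|^2/2$, and taking means gives $\alpha\ge m/2$. Now \eqref{eq:rhoL} identifies the limit as $e^v\rho_\alpha$. Multiply by $e^{-v}1_{\{v>-1\}}$, which is bounded and almost surely continuous, and normalize.
\end{proof}

It remains to show that the support function is asymptotically quadratic. In the next two lemmas $\Omega\subset\Sp$ is open, Assumption \ref{as:lin} holds on every compact subset of $\Omega$, and $\widehat\Omega=\{r\theta:r>0,\ \theta\in\Omega\}$.

\begin{Lemma}\label{lem:max}
Let $e\in\Sp$ and $s_-<0<s_+$. Suppose that the segment $\{\theta+se:s_-\le s\le s_+\}$ lies in $\widehat\Omega$ and that $h$ is not affine on it. If $\theta_n\to\theta$, $\eta_n\to0$ and $\eta_n/|\eta_n|\to e$, then $\Delta(\theta_n,\eta_n)>0$ for large $n$, and
\[
\Delta(\theta_n+\eta_n,\eta_n)\big/\Delta(\theta_n,\eta_n)\to1 .
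\]
In particular, if $h$ is affine on a nontrivial part of a segment in $\widehat\Omega$, then it is affine on the whole segment.
\end{Lemma}

\begin{proof}
Put $r_n=|\eta_n|$. Call an integer $k$ admissible if $[(k-1)r_n,(k+1)r_n]\subset[s_-,s_+]$, and put $\Delta_n(k)=\Delta(\theta_n+k\eta_n,\eta_n)\le2r_n$.

\emph{Claim.} Suppose that $k_nr_n$ stays in a compact subset of $(s_-,s_+)$ and that $r_n\log\Delta_n(k_n)\to0$. Then for each $\delta>0$ and all large $n$,
\begin{equation}\label{eq:claim}
\Delta_n(k+1)\ge e^{-\delta}\Delta_n(k)\quad\text{whenever }k\ge k_n\text{ and }k+1\text{ is admissible}.
\end{equation}

Suppose that \eqref{eq:claim} fails at $k=l_n$ along a subsequence. Let $j_n$ maximize $e^{\delta k}\Delta_n(k)$ over the admissible $k\le l_n$, and put $t_n=\Delta_n(j_n)\in(0,2r_n]$. Comparison with $k_n$ gives
\[
\delta(j_n-k_n)\ge\log\Delta_n(k_n)=-o(1/r_n).
\]
So the number of admissible integers below $j_n$ tends to infinity. For each fixed integer $i\le1$ and large $n$ we therefore have
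\begin{equation}\label{eq:growth}
\Delta_n(j_n+i)\le e^{-\delta i}t_n .
\end{equation}
This follows from maximality, except when $i=1$ and $j_n=l_n$, where it is the failure of \eqref{eq:claim}.

Take $\vartheta_n=(\theta_n+j_n\eta_n)/t_n$ and $A_ny=y\eta_n/t_n$, and choose $c_n$ so that $\varphi_n(1)=0$. The second difference of $\varphi_n$ at $i$, with unit step, is $\Delta_n(j_n+i)/t_n$. Hence
\[
\varphi_n(0)=\varphi_n(1)=0,\qquad\varphi_n(-1)=1,\qquad\varphi_n(2)\le e^{-\delta},
\]
and by \eqref{eq:growth} the sequence $\varphi_n(i)$ is bounded for each integer $i\le2$. By convexity a subsequence converges on $(-\infty,2)$ to a finite function $\varphi$, and $\varphi\le e^{-\delta}$ on $[1,2)$. For fixed $y<2$ the vectors $\vartheta_n+A_ny$ tend to infinity, and their directions eventually lie in a compact subset of $\Omega$. So a further subsequence is a blow-up.

By Lemma \ref{lem:pick}, $\varphi(y+1)-2\varphi(y)+\varphi(y-1)$ is nondecreasing on $[0,1)$. It equals $1$ at $y=0$, and its limit as $y\uparrow1$ is at most $e^{-\delta}$. This contradiction proves the claim. Replacing $\eta_n$ by $-\eta_n$ gives the mirror statement $\Delta_n(k-1)\ge e^{-\delta}\Delta_n(k)$ for $k\le k_n$.

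Since $h$ is not affine on the segment, the slope of $s\mapsto h(\theta_n+s\eta_n/r_n)$ increases by at least a fixed amount across a fixed compact subinterval of $(s_-,s_+)$, for large $n$. Summing second differences over a slightly larger subinterval, we find $k_n$ there with $\Delta_n(k_n)\ge cr_n^2$ for some $c>0$. Apply the claim and its mirror at $k_n$. Since $\delta$ is arbitrary, $r_n\log\Delta_n(k)\to0$ uniformly over admissible $k$. We may now apply the claim at $0$ and its mirror at $1$, which gives $\Delta_n(1)/\Delta_n(0)\to1$.

The last assertion follows by applying the positivity of $\Delta$ at an inner point of the affine part.
\end{proof}

\begin{Lemma}\label{lem:quad}
Let $\theta\in\Omega$ be nonsingular, and let $\Sp\ni\theta_n\to\theta$ and $t_n\to0$, $t_n>0$. Along a subsequence there are linear bijections $B_n:\R^m\to\theta_n^\perp$ such that $B_n\to0$ and
\begin{equation}\label{eq:quad}
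G(\theta_n,B_ny)/t_n\to|y|^2/2,\qquad y\in\R^m .
\end{equation}
Consequently $\alpha(\theta)\ge m/2$, and $\dist_{\alpha(\theta)}(\theta',t)\to0$ as $\theta'\to\theta$ and $t\downarrow0$.
\end{Lemma}

\begin{proof}
The set $\{\eta\perp\theta_n:\Delta(\theta_n,\eta)\le t_n\}$ is a closed symmetric convex neighborhood of $0$ in $\theta_n^\perp$. Its diameter tends to $0$, since otherwise a limit point would give $\Delta(\theta,\eta)=0$ with $0\ne\eta\perp\theta$. By John's theorem there are bijections $B_n\to0$ such that the nonnegative convex functions $\varphi_n(y)=G(\theta_n,B_ny)/t_n$ satisfy
\[
\varphi_n(w)+\varphi_n(-w)\le1\ \text{ for }|w|\le1,\qquad \varphi_n(w)+\varphi_n(-w)>1\ \text{ for }|w|>\sqrt m .
\]
Fix $y$ and $w\ne0$. Every limit point $e$ of $B_nw/|B_nw|$ is orthogonal to $\theta$, so $h$ is not affine on any segment with center $\theta$ and direction $e$. Apply Lemma \ref{lem:max} along subsequences, with base point $\theta_n+B_ny$ and step $B_nw$. It gives
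\begin{equation}\label{eq:ratio}
\frac{\varphi_n(y+2w)-2\varphi_n(y+w)+\varphi_n(y)}{\varphi_n(y+w)-2\varphi_n(y)+\varphi_n(y-w)}\to1 .
\end{equation}
By induction on $k$, the sequence $\varphi_n(kw)$ is bounded for $|w|\le1$ and each integer $k\ge0$. So a subsequence of $\varphi_n$ converges on $\R^m$ to a finite convex function $\varphi$. By \eqref{eq:ratio} all third differences of $\varphi$ vanish. A continuous function with this property is a polynomial of degree at most two. Since $\varphi\ge0$, $\varphi(0)=0$ and $\varphi(w)+\varphi(-w)\ge1$ for $|w|>\sqrt m$, it is a positive definite quadratic form. Composing $B_n$ with a fixed matrix gives \eqref{eq:quad}.

Now $\vartheta_n=\theta_n/t_n$, $A_n=B_n/t_n$ and $c_n=A_n^\top z_{\theta_n}$ form a blow-up on $\R^m$ with limit $|y|^2/2$ and index $\alpha(\theta)$. Its vector $(U_n,V_n)$ has the form \eqref{eq:scenario}. The last assertion follows from Lemma \ref{lem:ident}, since the sequences $\theta_n$ and $t_n$ were arbitrary.
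\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Under (b), the last coordinate in \eqref{eq:scenario} satisfies Proposition \ref{prop:uni}(ii), which gives (a).

Assume (a) and take $\Omega=\Sp$. Suppose that $\Delta(\theta,\eta)=0$ with $0\ne\eta\perp\theta$. By Lemma \ref{lem:max}, $h$ is affine on the whole line $\theta+\R\eta$, so $h(\eta)+h(-\eta)=0$. Then $\ip\eta Z$ is constant, and in that direction the ratio in Assumption \ref{as:lin} equals $1$. This is excluded, so no direction is singular. Statement (b) now follows from Lemma \ref{lem:quad}, the compactness of $\Sp$, and the continuity of $\theta\mapsto W_{\alpha(\theta)}$.

To prove \eqref{eq:two}, let $\theta_n\in\Sp$ and $0\ne\eta_n\perp\theta_n$ with $\eta_n\to0$. Pass to a subsequence and apply \eqref{eq:quad} with $t_n=\Delta(\theta_n,\eta_n)$. The points $y_n=B_n^{-1}\eta_n$ satisfy $\varphi_n(y_n)+\varphi_n(-y_n)=1$, so $|y_n|\to1$. Since the sequences were arbitrary, we obtain
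\[
\Delta(\theta,2\eta)/\Delta(\theta,\eta)\to4,\qquad G(\theta,\eta)/\Delta(\theta,\eta)\to1/2
\]
uniformly as $\eta\to0$. As $\Delta$ is continuous and positive, iterating the first relation gives \eqref{eq:two}. The upper bound in \eqref{eq:two} shows that $h$ is differentiable away from $0$, so $K$ is strictly convex. The lower bound shows that no boundary point has an arc of normals. Since no projection is constant, $K$ has interior points, and so the normal is unique.
\end{proof}

\subsection{ME plots in a restricted set of directions}

Sometimes only certain directions matter, such as the portfolios with positive weights. Edges and corners can then occur, but each must account for a complete arc of the directions examined.

\begin{Theorem}\label{thm:local}
Let $\Omega\subset\Sp$ be open, and suppose that Assumption \ref{as:lin} holds on every compact subset of $\Omega$. For each $\theta\in\Omega$ exactly one of the following holds.
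\begin{enumerate}
\item[(1)] $\alpha(\theta)\ge(d-1)/2$, and $\dist_{\alpha(\theta)}(\theta',t)\to0$ as $\theta'\to\theta$ and $t\downarrow0$.
\item[(2)] There is a great circle $\mathcal C$ through $\theta$ such that the whole component of $\mathcal C\cap\Omega$ containing $\theta$ consists of outer normals of $K$ at one point.
\end{enumerate}
\end{Theorem}

\begin{proof}
If $\theta$ is nonsingular then (2) fails, and (1) holds by Lemma \ref{lem:quad}.

Suppose that $\Delta(\theta,\eta)=0$ with $0\ne\eta\perp\theta$. Then $G(\theta,\pm\eta)=0$. Let $\mathcal C$ be the great circle in the plane of $\theta$ and $\eta$. We have $h=\ip\cdot{z_\theta}$ on an arc of $\mathcal C$ around $\theta$. If the maximal such arc had an end point in $\Omega$, the last assertion of Lemma \ref{lem:max} would extend it further. So (2) holds. Moreover $G(\theta,\pm\eta)=0$ implies
\begin{equation}\label{eq:wedge}
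|\ip\eta{Z-z_\theta}|\le h(\theta)-\ip\theta Z .
\end{equation}

Suppose that (1) also holds. Let $g_k$ be normalizations as in \eqref{eq:scenario}, with $t=2^{-k}$, for which the laws converge to $W_\alpha$. By convergence of types, $g_{k+1}g_k^{-1}$ is relatively compact. Each limit point doubles $v$ and maps $W_\alpha(\,\cdot\mid v>-1/2)$ to $W_\alpha$, as does $(u,v)\mapsto(\sqrt2u,2v)$. Comparing means and covariances shows that each limit point is $(u,v)\mapsto(\sqrt2\,Ju,2v)$ with $J$ orthogonal. Hence the linear part of $g_k$ maps $\eta$ to a vector of length $2^{k/2+o(k)}$.

As an affine function of $g_k(z)$, the quantity $\ip\eta{z-z_\theta}$ therefore has gradient of length at least $2^{-k/2-o(k)}$. By \eqref{eq:wedge} it is bounded by $2^{-k}$ almost surely under the conditional law. This contradicts the nondegeneracy of $W_\alpha$.
\end{proof}

\subsection{ME plots without uniformity}

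Uniformity in the direction was used to prove that the support is curved. Where curvature is known, uniformity can be dropped at the cost of a null set. Call $\theta$ \emph{curved} if $G(\theta,\eta)=\frac12\ip\eta{H_\theta\eta}+o(|\eta|^2)$ on $\theta^\perp$, with $H_\theta$ positive definite. If $\partial K$ is $C^2$ with positive curvature then every direction is curved.

\begin{Theorem}\label{thm:ae}
Let $Z$ be any bounded random vector. Let $E$ be the set of $\theta\in\Sp$ for which $\ip\theta Z$ is in a Weibull domain of attraction, with shape parameter $-1/\alpha(\theta)$. For almost every curved $\theta\in E$ we have $\alpha(\theta)\ge(d-1)/2$ and $\dist_{\alpha(\theta)}(\theta,t)\to0$ as $t\downarrow0$.
\end{Theorem}

\begin{proof}
The set $E$ consists of the directions in which $M_\theta(h(\theta)-t)/t$ has a limit in $(0,1)$. This ratio is Borel in $\theta$ and left-continuous in $t$. So $E$ is Borel, and by Egorov's theorem it is covered, up to a null set, by countably many measurable sets $E_l$ on which Assumption \ref{as:lin} holds. Almost every point of $E_l$ is a Lebesgue density point of $E_l$.

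Let $\theta$ be such a point, and suppose that it is curved. Let $t_n\downarrow0$, identify $\theta^\perp$ with $\R^m$, and put $B_n=\sqrt{t_n}\,H_\theta^{-1/2}$. Take $\vartheta_n=\theta/t_n$, $A_n=B_n/t_n$ and $c_n=A_n^\top z_\theta$. Then (B1) holds with $\varphi(y)=|y|^2/2$, and (B2) holds with index $\alpha(\theta)$. By density, for each $y$ there are $y_n\to y$ such that the direction of $\theta+B_ny_n$ lies in $E_l$. This gives (B3), and Lemma \ref{lem:ident} applies.
\end{proof}

\section{From the limit results to samples}\label{sec:sample}

Let $Z^1,\dots,Z^n$ be independent copies of $Z$.

\subsection{Sample ME plots}

Assumption \ref{as:lin} involves the unknown end points $h(\theta)$. We show that it is equivalent to convergence of the plots that one actually draws. Let $X_{(1)}\ge\dots\ge X_{(n)}$ be the ordered values of $\ip\theta{Z^i}$. Let $\hat M_\theta$ be their empirical ME function, set equal to $0$ from $X_{(1)}$ onward. With the normalization used for the Weibull case in \cite{GR10,DG15}, the plot and its target are
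\begin{align*}
\mathcal M_n(\theta)&=\frac1{X_{(1)}-X_{(k)}}\Big\{\big(X_{(i)}-X_{(k)},\hat M_\theta(X_{(i)})\big):2\le i\le k\Big\},\\
\mathcal M(\alpha)&=\Big\{\Big(x,\frac{1-x}{1+\alpha}\Big):0\le x\le1\Big\}.
\end{align*}
We write $d_H$ for the Hausdorff distance.

\begin{Theorem}\label{thm:sample}
Suppose that the law $\pi$ of $Z$ gives no mass to hyperplanes, and let $\alpha:\Sp\to(0,\infty)$ be bounded away from $0$ and $\infty$. Let $k=k_n$ be nondecreasing, with $k/\log n\to\infty$ and $k/n\to0$. Then
\begin{equation}\label{eq:sample}
\sup_{\theta\in\Sp}d_H\big(\mathcal M_n(\theta),\mathcal M(\alpha(\theta))\big)\to0\quad\text{in (outer) probability}
\end{equation}
if and only if $Z$ is bounded and satisfies (a) and (b) of Theorem \ref{thm:main}.
\end{Theorem}

\begin{proof}
Put $p_n=k/n$, $u_n=X_{(k)}$, $s_n=X_{(1)}-X_{(k)}$ and $\bar F_\theta(u)=\P[\ip\theta Z>u]$. For $0\le x\le1$ let
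\[
S_n(x)=k^{-1}\#\{i:X_{(i)}>u_n+xs_n\}.
\]
Almost surely no hyperplane contains more than $d$ observations. So $s_n>0$ for large $n$, and $S_n(0)\to1$ uniformly in $\theta$. The plot lies on the graph of $m_n(x)=\int_x^1S_n\big/S_n(x)$, with $m_n(1)=0$. This function lies between $0$ and $1-x$, and it has slope $-1$ between consecutive abscissae of the plot. Also
\[
S_n(x)=S_n(0)\,\frac{m_n(0)}{m_n(x)}\exp\Big(-\int_0^x\frac{dy}{m_n(y)}\Big),\qquad x<1 .
\]
If the plot converges to $\mathcal M(\alpha)$, its abscissae become dense, so $m_n(x)\to(1-x)/(1+\alpha)$ uniformly and hence $S_n(x)\to(1-x)^\alpha$. Conversely, the latter limit makes the abscissae dense and gives the uniform limit of $m_n$. Thus \eqref{eq:sample} is equivalent to $S_n(x)\to(1-x)^{\alpha(\theta)}$ in probability, uniformly in $x$ and $\theta$.

Let $\pi_n$ be the empirical measure. By the relative Vapnik--Chervonenkis inequalities \cite[Section 5.1]{BBL}, with probability tending to one every open half-space $H$ satisfies
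\[
|\pi_n(H)-\pi(H)|\le C_d\Big(\sqrt{\pi_n(H)\log n/n}+\log n/n\Big).
\]
The right side is $o(p_n)$ when $\pi_n(H)\le p_n$. So \eqref{eq:sample} is equivalent to
\begin{equation}\label{eq:pop}
\sup_{\theta\in\Sp}\ \sup_{0\le x\le1}\big|\bar F_\theta(u_n+xs_n)/p_n-(1-x)^{\alpha(\theta)}\big|\to0\quad\text{in probability}.
\end{equation}
At $x=0$ and $x=1$ this convergence always holds, because $S_n(0)\to1$ and $S_n(1)=0$.

Assume (a) and put $t_n=h(\theta)-u_n$. Then $F_\theta(t_n)\sim p_n$ and $F_\theta(t_n-s_n)=o(p_n)$ uniformly. By \eqref{eq:inf} and Proposition \ref{prop:uni}(ii), we get $t_n\to0$ and $s_n/t_n\to1$ uniformly. This gives \eqref{eq:pop}.

Conversely assume \eqref{eq:pop}. Choosing one suitable realization for each $n$, we may take $u_n$ and $s_n$ to be deterministic functions of $\theta$. Given $\theta$ and $u$ with $\bar F_\theta(u)$ small and positive, let $n$ be the largest integer with $p_n\ge2\bar F_\theta(u)$. Since $p_{n+1}\ge p_n\,n/(n+1)$, the ratio $\bar F_\theta(u)/p_n$ is close to $1/2$. Hence $u=u_n+x_0s_n$, with $x_0\in(0,1)$ bounded away from $1$. With $\beta=(1-x_0)s_n$, \eqref{eq:pop} gives
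\[
\bar F_\theta(u+s\beta)/\bar F_\theta(u)\to(1-s)^{\alpha(\theta)}\quad\text{as }0<\bar F_\theta(u)\to0,
\]
uniformly in $\theta$ and $s\in[0,1]$. By \eqref{eq:pop}, $\bar F_\theta$ takes arbitrarily small positive values, so no projection has an atom at its end point. Every projection is therefore in a Weibull domain \cite[Section 1.2]{dHF}, and $Z$ is bounded. The upper semicontinuous functions $\theta\mapsto\P[\ip\theta Z\ge h(\theta)-t]$ decrease to $0$ as $t\downarrow0$, uniformly by Dini's theorem. So Proposition \ref{prop:uni}(iii) holds on $\Sp$, which gives (a).
\end{proof}

\subsection{The convex hull of the sample}

The slope also determines how many observations are extreme in some direction. The exponent below is known for spherical laws \cite{Dwyer}, and the argument with caps is in the style of \cite{BarL}.

\begin{Theorem}
Suppose that Assumption \ref{as:lin} holds on $\Sp$ with constant $\alpha=-1/\xi$. Let $N_n$ be the number of vertices of the convex hull of $Z^1,\dots,Z^n$. Then
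\[
\frac{\log N_n}{\log n}\to\frac{(d-1)|\xi|}2\quad\text{in probability}.
\]
\end{Theorem}

\begin{proof}
Put $D(\theta,z)=h(\theta)-\ip\theta z$ and $C(\theta,t)=\{z\in K:D(\theta,z)<t\}$. By Proposition \ref{prop:uni}(ii) and \eqref{eq:inf}, this cap has probability $t^{\alpha+o(1)}$, uniformly in $\theta$. For $z\in K$ and $\eta\perp\theta$,
\[
0\le D(\theta+\eta,z)=D(\theta,z)+G(\theta,\eta)-\ip\eta{z-z_\theta}.
\]
Taking $|\eta|=\sqrt t$ and using \eqref{eq:two}, we get $|z-z_\theta|\le t^{1/2-o(1)}$ on $C(\theta,t)$. Fix a small $\epsilon>0$. The same identity and \eqref{eq:two} now show, for small $t$ and $\theta,\theta'\in\Sp$, that
\begin{align*}
C(\theta,t)&\subset C(\theta',2t)&&\text{if }|\theta-\theta'|\le t^{1/2+\epsilon},\\
C(\theta,t)&\cap C(\theta',t)=\emptyset&&\text{if }t^{1/2-\epsilon}\le|\theta-\theta'|\le1/2 .
\end{align*}
Take $t=n^{-1/\alpha+\epsilon}$. Each cap of depth $t$ has probability at least $n^{-1+\alpha\epsilon/2}$. So any polynomially large family of such caps has an observation in every member, with probability tending to one.

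There are at least $ct^{-m(1/2-\epsilon)}$ disjoint caps of depth $t$, and a cap that contains an observation contains a vertex. This gives $N_n\ge n^{m/(2\alpha)-O(\epsilon)}$ with probability tending to one.

For the upper bound take a $t^{1/2+\epsilon}$-net of $\Sp$ with $O(t^{-m(1/2+\epsilon)})$ points. If each of its caps of depth $t$ contains an observation, then so does every cap of depth $2t$. Every vertex then lies in some cap of depth $2t$, and hence in a cap of depth $4t$ with direction in the net. The expected number of observations in these last caps is at most $nt^{\alpha-m(1/2+\epsilon)-o(1)}=n^{m/(2\alpha)+O(\epsilon)}$. Apply Markov's inequality and let $\epsilon\downarrow0$.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Examples with uniformly linear plots}

\begin{enumerate}
\item Let $Z$ have density proportional to $(1-|z|^2)^{\lambda-1}$ on the unit ball, with $\lambda>0$. Each projection has density proportional to $(1-x^2)^{\lambda+m/2-1}$, so Assumption \ref{as:lin} holds on $\Sp$ with $\alpha=\lambda+m/2$. The uniform law on the sphere gives $\alpha=m/2$. Thus the bound in Theorem \ref{thm:main} is sharp.

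\item Let $Z$ be uniform on a convex body. Then $M_\theta(h(\theta)-t)/t$ is the relative height of the centroid of a cap above its base. Suppose that this height converges, uniformly in the direction, to a constant in $(0,1)$. A nondegenerate weak limit of uniform laws on convex sets is again uniform, so Theorem \ref{thm:main} and \eqref{eq:rho} force $\alpha=(d+1)/2$. The constant must therefore be $2/(d+3)$, and all small caps are asymptotically parabolic. For $d=2$ this is Archimedes' value $2/5$.
\end{enumerate}

\subsection{Examples where the parabolic limit fails}

\begin{enumerate}
\item Let $Z=-T(Y,1)$, where $Y$ is any bounded nondegenerate vector and $T$ is independent of $Y$ with $\P[T<t]=t^\alpha$ on $[0,1]$. For $\theta$ near the last coordinate direction and small $t$, we have $F_\theta(t)=t^\alpha\,\E\ip\theta{(Y,1)}^{-\alpha}$. The ME functions in these directions are exactly linear near the end point, although $\alpha>0$ and $Y$ are arbitrary. So in case (2) of Theorem \ref{thm:local} there is neither a universal limit nor a bound on $\alpha$.

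\item Let $Z$ have density proportional to $|z_1|$ on the unit disc. Every direction is curved, and every projection is in a Weibull domain. We have $\alpha=3/2$ except in the two vertical directions, where $\alpha=2$. There the limit has density proportional to $|u|$ on a parabolic cap, which is not a parabolic law. So the null set in Theorem \ref{thm:ae} cannot be removed.
\end{enumerate}

\subsection{A consequence for monitoring networks}

Das and Ghosh \cite{DG15} obtain estimates $\xi=-0.11$ and $\xi=-0.14$ for ozone residuals at one station in Zurich. Suppose that a model for $d$ stations is required to have locally uniformly linear plots with $\xi=-0.14$ for all averages with positive weights. If $d\ge16$ then $\xi<-2/(d-1)$, and Theorem \ref{thm:local} shows that each of these directions must be normal to an edge or corner of the support. If uniform linearity is required for all linear combinations, then by Theorem \ref{thm:main} no such model exists. These conclusions are asymptotic. Our proofs use compactness and give no rate, so they do not say at what sample size the restriction becomes visible.

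\end{document}
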